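# Model-Checking for Resource-Bounded ATL against Opponents with Finite but Unknown Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource-Bounded ATL with production and consumption of resources (RB±ATL) limits what a coalition may spend, but lets its opponents spend without limit. Giving the opponents a stated budget is known to make model-checking undecidable. In this paper, we study opponents whose budget is finite but unknown. If the budget is hidden from the coalition, model-checking is 2EXPTIME-complete provided that the opponents can produce at most one resource. They may consume any number of resources, and the coalition is unrestricted. With two resources, both produced by the opponents, the problem is undecidable. If the budget is arbitrary but announced before play, the threshold moves down by one: the problem is 2EXPTIME-complete when the opponents produce nothing, and undecidable when they may produce one resource. For a single until formula, the unrestricted problems are $\Sigma^0_3$-complete and $\Pi^0_2$-complete, respectively. As a by-product, the unknown initial credit problem for one-counter energy games is undecidable in dimension three.

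## 1 Introduction

Alternating-Time Temporal Logic (ATL) [6] describes what a coalition of agents can enforce against all other agents. The logic RB±ATL of Alechina, Logan, Nguyen and Raimondi [5] adds actions that produce and consume resources, and asks for strategies that stay within a given bound. Its model-checking problem is decidable [5], and in fact 2EXPTIME-complete [3].

Only the coalition pays for its actions in RB±ATL. If an adversary can block a transmission by spending one unit of energy, the logic concludes that the message cannot be delivered, although no battery would allow the adversary to block forever. One remedy is to write the opponents' endowment into the formula, as in Resource Agent Logic (RAL) [9]. This makes model-checking undecidable, even if agents can always idle [4]. It also requires a number that the designer of a system rarely knows.

In this paper, we ask what a coalition can achieve if it knows only that its opponents' budget is *finite*. There are two readings. Under the *hidden* semantics, one strategy must succeed against every finite budget. Under the *announced* semantics, the strategy may depend on the budget. We show that in both cases decidability depends on how many resources the opponents can *produce*. The largest number that guarantees decidability is one for hidden budgets and zero for announced budgets. In particular, against an opponent with one rechargeable battery, we can decide whether a single strategy beats all initial charges, although we cannot decide whether a given charge can be beaten.

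The closest earlier work is on the both-bounded energy games of Kupferman and Shamash Halevy [12]. With given initial credits, these are decidable exactly when each player has one resource. Their undecidability result does not settle our question, since an opponent with an unknown budget can absorb any fixed penalty for cheating. Abdulla et al. [1] leave open the unknown initial credit problem for energy games on one-counter graphs. Bruyère et al. [8] solve games with one energy objective and one mean-payoff objective, and their strict case is close to our hidden semantics with a single resource. To our knowledge, neither semantics has been studied for resource logics.

Our algorithms reduce to energy parity games [2, 10]. They use Dickson's and König's lemmas in the manner of [7], and the replacement of a resource value by $\infty$ from [5]. The idea of restarting a simulation at an ever larger scale, with gadgets for challenging it, is due to Velner [15]. Encoding counters as prime exponents is due to Minsky [13].

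The paper is organised as follows. Section 2 defines the two semantics. Section 3 gives the model-checking algorithm, and Section 4 proves the undecidability results. Section 5 discusses feasible cases, and Section 6 compares our setting with RAL and energy games.

## 2 Syntax and Semantics

We keep the syntax and models of [5]. There are $r$ resources, and formulas are given by

$$\phi ::= p \mid \neg\phi \mid \phi\vee\phi \mid \langle\!\langle A^b\rangle\!\rangle{\bigcirc}\phi \mid \langle\!\langle A^b\rangle\!\rangle\Box\phi \mid \langle\!\langle A^b\rangle\!\rangle\phi\,\mathcal U\,\phi,$$

where $A$ is a coalition and $b\in(\mathbb N\cup\{\infty\})^r$.

A model $M$ is a finite resource-bounded concurrent game structure (RB-CGS). In each state $s$, each agent has a set of available actions, each with a cost in $\mathbb Z^r$. Positive entries denote consumption and negative entries production. The action *idle* is always available and costs $\bar 0$. A joint action of all agents determines the next state. Numbers are written in binary.

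We write $D_A(s)$ for the joint actions of $A$ in $s$. For $\sigma\in D_A(s)$, the sum of the members' costs is $cost_A(s,\sigma)$, and the set of possible next states is $out(s,\sigma)$. A strategy $F$ for $A$ maps finite sequences of states to joint actions, and $out(s,F)$ is the set of infinite computations from $s$ consistent with $F$. We call $F$ a *$b$-strategy* if every prefix of every such computation costs $A$ at most $b$. In the standard semantics, $M,s\models\langle\!\langle A^b\rangle\!\rangle\gamma$ iff for some $b$-strategy $F$, all computations in $out(s,F)$ satisfy $\gamma$.

The agents outside $A$ are the *opponents*. A *move* is a triple $m=(s,\sigma,s')$ with $s'\in out(s,\sigma)$. Let $O(m)$ be the set of total costs of those joint actions of the opponents which, together with $\sigma$, lead from $s$ to $s'$. This set may have several elements, so the coalition need not see what its opponents pay. Let $L\ge1$ bound the absolute values of the entries of all these vectors. A strategy and a computation consistent with it determine a sequence of moves.

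**Definition 1.** Let $k\in\mathbb N$. A finite or infinite sequence of moves $m_0m_1\ldots$ is *$k$-affordable* if there are $o_i\in O(m_i)$ such that $o_0+\dots+o_i\le(k,\dots,k)$ for all $i$. It is *affordable* if it is $k$-affordable for some $k$.

Nothing is lost by using the same $k$ for all resources, since we quantify over all budgets.

**Definition 2.** The relations $\models_h$ (hidden) and $\models_a$ (announced) treat propositions and Boolean connectives as usual, and:

- $M,s\models_h\langle\!\langle A^b\rangle\!\rangle\gamma$ iff there is a $b$-strategy $F$ such that, for every $k$, all $k$-affordable computations in $out(s,F)$ satisfy $\gamma$;
- $M,s\models_a\langle\!\langle A^b\rangle\!\rangle\gamma$ iff for every $k$ there is a $b$-strategy $F$ such that all $k$-affordable computations in $out(s,F)$ satisfy $\gamma$.

We use two facts throughout. First, a $k$-affordable finite history consistent with $F$ extends to a $k$-affordable computation, because the opponents can idle. So neither definition holds vacuously. Second, by König's lemma, an infinite sequence is $k$-affordable iff all its finite prefixes are.

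For the same extensions of the subformulas of $\gamma$, standard truth of $\langle\!\langle A^b\rangle\!\rangle\gamma$ implies hidden truth, which implies announced truth.

As an example, suppose that in $s_0$ agent 1 can *charge*, which produces one unit, or *go* to $s_1$ for free. In $s_1$, agent 1 can *send* and agent 2 can *jam*, each at a cost of one unit. A state satisfying $g$ is reached if 1 sends and 2 does not jam. All other joint actions leave the state unchanged. Consider

$$\phi_g=\langle\!\langle\{1\}^{\bar0}\rangle\!\rangle\top\,\mathcal U\,g .$$

At $s_0$, this formula is false in the standard semantics. It is true in the announced semantics, since agent 1 can charge $k+1$ times. It is false in the hidden semantics, since any amount charged is matched by some budget. If agent 1 can also return from $s_1$ to $s_0$, the formula becomes true in the hidden semantics.

**Lemma 1.** *For the same extension of $\phi$, the three semantics agree on $\langle\!\langle A^b\rangle\!\rangle{\bigcirc}\phi$ and on $\langle\!\langle A^b\rangle\!\rangle\Box\phi$.*

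*Proof.* It suffices to derive standard truth from announced truth. Every history of $i$ moves is $iL$-affordable. Hence the strategy for budget $L$ witnesses ${\bigcirc}\phi$ on all computations, and the strategy for budget $iL$ maintains $\phi$ for $i$ moves on all computations. There are finitely many strategies of each finite depth, so König's lemma gives a $b$-strategy that maintains $\phi$ forever. ∎

We say that *the opponents produce at most $e$ resources* in an instance $(M,\phi)$ if, for each coalition $A$ in $\phi$, at most $e$ resources have a negative entry in the cost of some action of an agent outside $A$.

## 3 Model Checking

This section establishes the following result.

**Theorem 1.** *Model-checking RB±ATL is 2EXPTIME-complete*

1. *under the hidden semantics, if the opponents produce at most one resource;*
2. *under the announced semantics, if the opponents produce no resource.*

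An *energy Büchi game* is played by Eve and Adam on a finite graph. Each vertex belongs to one player, each edge adds an integer vector to $n$ counters, and some edges are accepting. Eve wins if the counters stay non-negative and accepting edges are taken infinitely often. We use the following result of Colcombet, Jurdziński, Lazić and Schmitz [10, Section 5]. For given initial counter values, the winner can be computed in time $N^{2^{\mathrm{poly}(n)}}$, where $N\geq 2$ bounds the size of the graph and the absolute values of all numbers.

Algorithm 1 labels states with subformulas. The games $G_h$ and $G_a$ are defined below.

```
Algorithm 1: Labelling φ0
for each subformula φ' of φ0, innermost first:
    case proposition, ¬, ∨, next:  as in the standard semantics
    case box:    solve the energy game of staying in φ-states
    case until:  solve G_h (hidden) or G_a (announced)
return the states labelled with φ0
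```

By Lemma 1, only the until case needs attention. Fix $\langle\!\langle A^b\rangle\!\rangle\phi\,\mathcal U\,\psi$. Call a state a *goal* if it satisfies $\psi$, *open* if it satisfies $\phi\wedge\neg\psi$, and *bad* otherwise. Delete from $b$ and from the coalition's costs the coordinates where $b$ is $\infty$, and let $n$ be the number remaining.

The *until game* has configurations $(s,x)$ with $x\in\mathbb N^n$. If $s$ is open, Eve chooses $\sigma\in D_A(s)$ with $cost_A(s,\sigma)\le x$, Adam chooses $s'\in out(s,\sigma)$, and play continues from $(s',x-cost_A(s,\sigma))$. Play stops at goals and at bad states. Since both sides can idle afterwards:

- **(H)** The formula holds at $s$ under $\models_h$ iff Eve can ensure from $(s,b)$ that the play ends in a goal, or is infinite and not affordable.
- **(A)** It holds under $\models_a$ iff, for every $k$, she can ensure that the play ends in a goal or has a prefix that is not $k$-affordable.

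A *strategy tree* is a finite tree of configurations in which each inner node has one choice of Eve, with all replies of Adam as children. Configurations with the same state are ordered componentwise. By Dickson's lemma, every set of configurations has finitely many minimal elements.

Call a resource *non-renewable* if the opponents cannot produce it. In the rest of this section, at most one resource is renewable. A move $m$ is *costly* if every vector in $O(m)$ has a positive entry in some non-renewable resource. If $m$ is not costly, let $z(m)$ be the least cost in the renewable resource among the vectors of $O(m)$ that vanish on all non-renewable resources. Put $z(m)=0$ if $m$ is costly or no resource is renewable.

**Lemma 2.** *An infinite sequence of moves is affordable iff it has finitely many costly moves and the partial sums of $z$ are bounded above.*

*Proof.* Let $o_0,o_1,\ldots$ witness affordability. Their non-renewable entries are non-negative integers with bounded sums, so they vanish from some point on. From that point, $m_i$ is not costly and $z(m_i)$ is at most the renewable entry of $o_i$. Conversely, choose $o_i$ arbitrarily for the costly moves, and choose a vector attaining $z(m_i)$ for the others. ∎

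### 3.1 Hidden budgets

Let $W$ be the set of configurations from which Eve can ensure the condition in (H). It is upward closed and contains no bad state. A finite sequence of moves is a *gain* if it ends in a goal, or its last move is costly, or its $z$-sum is at least 1.

**Lemma 3.** *There is $H\in\mathbb N$ such that every configuration in $W$ with an open state has a strategy tree of height at most $H$ with the following properties: all nodes are in $W$, every branch is a gain, and no proper prefix of a branch is a gain.*

*Proof.* Follow a winning strategy from a minimal element of $W$. Adding or removing a finite prefix does not change whether an infinite play is affordable, so all configurations reached are in $W$. By Lemma 2, every play has a prefix that is a gain. Cut each play at the first such prefix. The resulting tree is finite by König's lemma. Let $H$ be the largest height over the finitely many minimal elements. A tree for $(s,x)$ can also be played from $(s,x')$ whenever $x'\ge x$. ∎

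The game $G_h$ has the counters $x$ and one further counter $t$. Eve owns the vertices $s$ and $\mathit{refill}_s$, and Adam owns the vertices $(s,\sigma)$. The edges are as follows.

- From an open $s$ to $(s,\sigma)$, subtracting $cost_A(s,\sigma)$ from $x$.
- For each move $m=(s,\sigma,s')$ that is not costly, from $(s,\sigma)$ to $s'$, adding $z(m)$ to $t$.
- For each costly move $(s,\sigma,s')$, an accepting edge from $(s,\sigma)$ to $\mathit{refill}_{s'}$.
- At $\mathit{refill}_s$, a loop adding 1 to $t$, and an edge to $s$.
- At an open $s$, an accepting loop subtracting 1 from $t$. We call this a *payment*.
- An accepting loop at each goal and a non-accepting loop at each bad state, both without updates.

**Lemma 4.** *Eve wins $G_h$ from $\mathit{refill}_s$ with $x=b$ and $t=0$ iff $(s,b)\in W$.*

*Proof.* ($\Leftarrow$) Eve plays the trees of Lemma 3 one after another, and starts each with $t\ge HL$. Thus $t$ stays non-negative inside a tree. At every refill vertex she raises $t$ to at least $HL$. If a branch ends with a costly move, an accepting edge is taken and she can refill. If it ends in a goal, she has won. Otherwise $t$ has grown by at least 1, and she makes one payment. So she reaches a goal or takes infinitely many accepting edges.

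($\Rightarrow$) A winning strategy never enters a bad state, and never stays forever in a refill loop or a payment loop. It therefore induces a strategy in the until game. Consider an infinite play of that strategy with finitely many costly moves. The corresponding play of $G_h$ has finitely many refills, and so infinitely many payments. Since $t\ge0$ throughout, the partial sums of $z$ are unbounded above. By Lemma 2, the play is not affordable. ∎

### 3.2 Announced budgets

Now assume that no resource is renewable. A sequence with $j$ costly moves is $jL$-affordable, and it is not $k$-affordable if $j>rk$. So (A) says that, for every $j$, Eve can force a goal or $j$ costly moves.

For $I\subseteq\{1,\dots,n\}$, the *$I$-game* is the until game with the coordinates in $I$ deleted. Let $U^I_j$ be the set of its configurations from which Eve can force a goal or $j$ costly moves, and let $U^I=\bigcap_jU^I_j$. These sets are upward closed, and $U^I_j$ decreases with $j$. We need to decide whether $(s,b)\in U^\emptyset$.

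Let $i\notin I$. Deleting coordinate $i$ maps $U^I_j$ into $U^{I\cup\{i\}}_j$. Conversely:

**(∗)** For every $j$ there is $K$ such that each configuration in $U^{I\cup\{i\}}_j$, extended by the value $K$ in coordinate $i$, belongs to $U^I_j$.

Indeed, each of the finitely many minimal elements has a finite strategy tree, which uses only a bounded amount of resource $i$.

The game $G_a$ has one level for each $I$. Counters in $I$ are not updated on level $I$. The level contains a copy of the until game, with vertices $(s,I)$ and $(s,\sigma,I)$, in which the costly moves are accepting. Goals and bad states have loops as in $G_h$. In addition, at $(s,I)$ with $s$ open, Eve may *discard* one unit of a counter $i\notin I$. Adam then either returns to $(s,I)$ by an accepting edge, or moves to $(s,I\cup\{i\})$.

**Lemma 5.** *Eve wins $G_a$ from $(s,I)$ with counters $x$ iff $(s,x)$, with the coordinates in $I$ deleted, belongs to $U^I$.*

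*Proof.* We use downward induction on $I$.

($\Rightarrow$) Fix $j$, and take $K$ satisfying (∗) for all $i\notin I$. In the $I$-game, Eve imitates her winning strategy against an Adam who always returns after a discard. She keeps the discarded units as savings.

After a discard of $i$, the imitated configuration is also winning on level $I\cup\{i\}$. By induction, its projection is in $U^{I\cup\{i\}}_j$. Hence, if her savings in $i$ ever reach $K$, her real configuration is in $U^I_j$, and she switches to a strategy witnessing this. If that never happens, there are finitely many discards. The play then reaches a goal or has infinitely many costly moves.

($\Leftarrow$) Consider a configuration of $U^I$ with an open state. We show that Eve can force a goal, a winning configuration on a higher level, or an accepting edge leading back into $U^I$. Repeating this wins the game.

If the configuration is not minimal in $U^I$, she discards a unit and remains in $U^I$. If Adam then changes level, she wins by induction.

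Suppose it is minimal. The minimal elements of $U^I$ have finitely many one-move successors. Choose $j$ so large that every such successor outside $U^I$ is also outside $U^I_j$. Eve follows a strategy witnessing membership in $U^I_{j+1}$ until she reaches a goal, a costly move is made, or the configuration is no longer a minimal element of $U^I$. One of these must happen. Every configuration reached in this way is in $U^I_j$ and is a successor of a minimal element, so it is in $U^I$. In the third case she continues with a discard. ∎

*Proof of Theorem 1.* Algorithm 1 is correct by Lemmas 1, 4 and 5. It solves polynomially many energy Büchi games of dimension at most $r+1$, each of size at most $2^r$ times a polynomial. By [10], this takes doubly exponential time.

Standard model-checking is 2EXPTIME-hard already for a single formula $\langle\!\langle\{1\}^b\rangle\!\rangle\top\,\mathcal U\,g$ ([3], by reduction from [11]). Setting the opponents' costs to $\bar0$ does not change its standard truth value, and makes all three semantics agree. ∎

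## 4 Lower Bounds

We now show that neither restriction in Theorem 1 can be relaxed by one resource.

**Theorem 2.** *For two agents and the formula $\phi_g$, model-checking is undecidable*

1. *under both semantics, with two resources;*
2. *under both semantics, with three resources of which agent 1 uses only one;*
3. *under the announced semantics, with three resources of which agent 2 uses only one.*

### 4.1 Counter games

A *counter game* is a finite turn-based game whose edges add integer vectors to Eve's counters $x\in\mathbb Z^p$ and Adam's counters $y\in\mathbb Z^q$. All counters start at zero, and Eve must keep $x\ge0$.

We turn it into an RB-CGS with $\max(p,q)$ resources, in which agent 1 is Eve and agent 2 is Adam. There is a state for each vertex and each edge, and two sinks, *win* and *lose*. Only *win* satisfies $g$.

At a vertex, the owner chooses an edge for free. If the owner idles instead, the next state is *lose* for Eve and *win* for Adam. At an edge, each agent can *pay*, at a cost equal to minus the update of its own counters, padded with zeros. If agent 1 idles, the next state is *lose*. If only agent 2 idles, it is *win*. If both pay, it is the target of the edge.

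A computation that avoids the sinks is $k$-affordable exactly when all $y_j\ge-k$ throughout. This gives the following at the initial vertex.

- If for each $k$ Eve can force some $y_j<-k$, then $\phi_g$ holds under $\models_a$. If she can force $y$ to be unbounded below, it holds under $\models_h$.
- If for some $k$ Adam can keep all $y_j\ge-k$, then $\phi_g$ fails under both semantics. If he can keep $y$ bounded below on each play, it fails under $\models_h$.

### 4.2 The construction

We use three *registers* $u,v,w$, represented by linear maps $X$ and $Y$:

| $(p,q)$ | $X(u,v,w)$ | $Y(u,v,w)$ |
|---|---|---|
| $(2,2)$ | $(u,\ v+w)$ | $(u+v,\ w)$ |
| $(1,3)$ | $u+v+w$ | $(u,v,w)$ |
| $(3,1)$ | $(u,v,w)$ | $u+v+w$ |

To add a vector to the registers means to add its images under $X$ and $Y$ to $x$ and $y$. Registers are only ever increased.

In each row, the entries of $X$ and of $Y$ have the same sum, and each register is an integer combination of these entries. Hence, for every integer linear form $\ell$ in the registers, there are vectors $\alpha,\beta$ of *positive* integers with

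$$\ell=\alpha\cdot Y-\beta\cdot X .$$

To find them, write $\ell$ in terms of the entries and add a large multiple of $\sum_jY_j-\sum_iX_i=0$. We use finitely many forms. Let $\Lambda$ be a common multiple of all entries of their vectors $\alpha$ and $\beta$.

**Tests.** The *test $\ell$* repeats the following step until Eve chooses to leave. Eve picks $i$ and subtracts $\Lambda/\beta_i$ from $x_i$. Then Adam picks $j$ and subtracts $\Lambda/\alpha_j$ from $y_j$. Each step preserves $T=\alpha\cdot y-\beta\cdot x$.

**Lemma 6.** *Suppose that the test is entered with $x\ge0$.*

1. *If $T\ge0$ and $y\ge0$ on entry, Adam can keep all $y_j\ge-\Lambda$.*
2. *If $T\le-p\Lambda-k\sum_j\alpha_j$, Eve can leave the test with some $y_j<-k$.*

*Proof.* (1) When Adam has to choose, $\alpha\cdot y=T+\beta\cdot x+\Lambda>0$. So some $y_j$ is positive, and he picks it.

(2) Eve continues until $x_i<\Lambda/\beta_i$ for all $i$. Then $\alpha\cdot y=T+\beta\cdot x<T+p\Lambda\le-k\sum_j\alpha_j$. ∎

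**Multiplication.** Let $\rho$ be a register with coefficient $-1$ in $\ell$. In $\mathrm{Raise}(\rho,\ell)$, Adam repeatedly chooses between adding 1 to $\rho$ and stopping. Before each of his choices, Eve may call the test $\ell$. When he stops, she may call the test $-\ell$. For $f\in\{2,3,5\}$, let

$$\mathrm{Mul}(u,f)\ =\ \mathrm{Raise}(w,\ fu+v-w);\ \ \mathrm{Raise}(u,\ w-u-v),$$

and define $\mathrm{Mul}(v,f)$ by exchanging $u$ and $v$.

Adam plays *exactly* if he stops each Raise when $\ell=0$. Exact play of $\mathrm{Mul}(u,f)$ takes $(u,v,u+v)$ to $(fu,v,fu+v)$, and every test offered on the way has $\ell\ge0$.

**Checks.** Let $P\subseteq\{2,3,5\}$. At the start of $\mathrm{Check}(P)$, Eve may call the test $v-u$. If she does not, Adam has two options. He may choose $f\in P$, run $\mathrm{Mul}(u,f)$ and return to the start. Or he may stop, and then the test $u-v$ is called.

**Rounds.** Let $\mathcal M$ be a deterministic Minsky machine with three counters, indexed by $2,3,5$. Counter values $n_2,n_3,n_5$ are represented by the ratio $v/u=2^{n_2}3^{n_3}5^{n_5}$.

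A *round* begins with a loop in which Eve adds $(1,1,2)$ to the registers as often as she wishes. It continues with the first instruction of $\mathcal M$. Instructions are simulated as follows.

- An increment of counter $f$ is $\mathrm{Mul}(v,f)$.
- At an instruction "if counter $f$ is zero go to $l$, else decrement it and go to $l'$", Adam chooses the branch. On the zero branch, Eve either proceeds to $l$ or starts $\mathrm{Check}(\{2,3,5\}\setminus\{f\})$. On the other branch, $\mathrm{Mul}(u,f)$ is run, and Eve then either proceeds to $l'$ or starts $\mathrm{Check}(\{2,3,5\})$.
- At the halting instruction, the test $-u$ is called.

The round ends when Eve leaves a test. If $q=1$, the game then enters a loop without updates. If $q\ge2$, it passes through a *recovery* and starts a new round.

**Recovery.** First, $\Lambda$ is added to every $y_j$. Then the following is done twice. Adam picks $j$ and, as often as he wishes, subtracts 1 from $y_j$ and adds $12\Lambda+1$ to each of his other counters.

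### 4.3 Correctness

**Lemma 7.** *Suppose that $\mathcal M$ halts from zero counters. If a round starts with any counter values $x^0\ge0$ and $y^0$, then for every $k$ Eve can end it with some $y_j<-k$.*

*Proof.* Count the registers from the start of the round. On entry to a test $\ell$ we have

$$T=\ell(u,v,w)+\alpha\cdot y^0-\beta\cdot x^0 .$$

So there is $\tau>0$, depending on $x^0$, $y^0$ and $k$, such that Lemma 6(2) applies to every test entered with $\ell<-\tau$.

Eve takes the initial loop $N$ times, where $N$ is fixed below. She calls the first test offered with $\ell<-\tau$. She starts a Check at the first branch that differs from the run of $\mathcal M$. We show that a test with $\ell<-\tau$ is always reached.

As long as she calls no test, every Raise terminates with $|\ell|\le\tau$. Hence $\mathrm{Mul}(u,f)$ leaves $v$ unchanged and replaces $u$ by a value within $2\tau$ of $fu$, and symmetrically for $v$. Let $(u^*,v^*)$ be the *ideal* values, obtained from $(1,1)$ by performing the same multiplications exactly. By induction, after $h$ multiplications,

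$$|u-Nu^*|\le5^h\tau\qquad\text{and}\qquad|v-Nv^*|\le5^h\tau. \tag{1}$$

If Adam chooses all branches correctly, the test $-u$ is reached, and its ideal value is at most $-1$.

If he chooses a wrong branch, $\mathrm{Check}(P)$ starts with a ratio $v^*/u^*$ that is not a product of non-negative powers of primes in $P$. The ratio therefore never equals 1 during the Check. Each multiplication at least halves it. So after boundedly many multiplications, either the test $v-u$ is offered with $v^*<u^*$, or Adam has stopped and the test $u-v$ is called with $u^*<v^*$. Again the ideal value is at most $-1$.

The run of $\mathcal M$ is finite, so one number $h$, independent of $N$ and $\tau$, bounds the number of multiplications in all these cases. By (1), the actual value of the test is at most $-N+2\cdot5^h\tau$. Any $N>(2\cdot5^h+1)\tau$ therefore suffices. ∎

**Lemma 8.** *If $\mathcal M$ does not halt from zero counters, Adam can keep all $y_j\ge-\Lambda$ forever.*

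*Proof.* Adam ensures that each round starts with

$$x\le X(N_0,N_0,2N_0)\quad\text{and}\quad y\ge Y(N_0,N_0,2N_0)\qquad\text{for some }N_0\in\mathbb N. \tag{2}$$

Initially $N_0=0$ works. During the round, he regards the registers as having started at $(N_0,N_0,2N_0)$. He plays exactly and chooses the correct branches. In a Check, he divides the ideal ratio down to 1 and then stops.

The halting instruction is never reached. Until a test is called we have $y\ge0$, and any test is entered with $T\ge\ell\ge0$. By Lemma 6(1), he keeps all $y_j\ge-\Lambda$, and the round can only end with $\alpha\cdot y\ge\beta\cdot x$. This completes the proof for $q=1$.

For $q\ge2$, let $t=y_j$ be his largest counter at the end of the round. Then $t\ge0$, and for each $i$,

$$x_i\le\beta\cdot x\le\alpha\cdot y\le3\Lambda t .$$

After the first step of the recovery, $y\ge0$. Adam takes the loop for $j$ exactly $t$ times, and then the loop for some $j'\ne j$ exactly $t$ times. His counters stay non-negative, and all of them end at $12\Lambda t$ or more. Every entry of $X(N_0,N_0,2N_0)$ is at least $N_0$, and every entry of $Y(N_0,N_0,2N_0)$ is at most $4N_0$. So (2) holds with $N_0=3\Lambda t$. ∎

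*Proof of Theorem 2.* If $\mathcal M$ does not halt, $\phi_g$ fails under both semantics by Lemma 8. If $\mathcal M$ halts, Lemma 7 applied to the first round shows that $\phi_g$ holds under $\models_a$.

If $\mathcal M$ halts and $q\ge2$, Eve applies Lemma 7 with target $k$ in the $k$-th round. Either there are infinitely many rounds, or Adam stays forever in a recovery loop. In both cases $y$ is unbounded below, so $\phi_g$ holds under $\models_h$. The three rows of the table give the three claims. ∎

### 4.4 Degrees of undecidability

**Theorem 3.** *For formulas $\langle\!\langle A^b\rangle\!\rangle\top\,\mathcal U\,g$, model-checking is $\Pi^0_2$-complete under the announced semantics and $\Sigma^0_3$-complete under the hidden semantics. Hardness holds with two agents and four resources.*

*Proof. Upper bounds.* Conditions (H) and (A) do not depend on any restriction on production. By König's lemma, (A) says that for every $k$ there is a finite strategy tree with a decidable property. This is a $\Pi^0_2$ statement.

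We claim that (H) is equivalent to the following $\Sigma^0_3$ statement. There is a finite set $B$ of configurations, whose upward closure ${\uparrow}B$ contains $(s,b)$, such that for every $k$ each element of $B$ has a strategy tree with all leaves in ${\uparrow}B$, in which every branch ends in a goal or is not $k$-affordable.

If (H) holds, take the minimal elements of $W$ and apply König's lemma. Conversely, Eve plays such trees in succession, using $k=i(L+1)$ for a tree started after $i$ moves. If the resulting play were infinite and $k_0$-affordable, its part starting after $i$ moves would be $(k_0+iL)$-affordable. This is impossible for a tree started at $i\ge k_0$.

*Lower bounds.* Give $\mathcal M$ an input in the counter indexed by 2. Machines with three counters accept all recursively enumerable sets, effectively [13]. So halting on all inputs is $\Pi^0_2$-complete, and halting on all but finitely many inputs is $\Sigma^0_3$-complete [14].

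Extend the game for $(p,q)=(2,2)$ by counters $x_3,x_4,y_3,y_4$, which take no part in tests or recoveries. Make three additions.

- Before the first round, Eve has a loop that adds 1 to $x_3$.
- After the initial loop of each round, Eve may repeatedly move a unit from $x_3$ to $x_4$ and run $\mathrm{Mul}(v,2)$. Then Adam may repeatedly move a unit from $y_3$ to $y_4$ and run $\mathrm{Mul}(v,2)$. The total number of repetitions is the input for the round.
- After each recovery, Eve may repeatedly move a unit from $x_4$ to $x_3$. Then Adam may repeatedly move a unit from $y_4$ to $y_3$.

Suppose that $\mathcal M$ halts on all inputs $n\ge n_0$. Eve takes $n_0$ units at the start. She uses all of them in each round and moves them back afterwards. In round $k$, if Adam's repetitions make $y_3<-k$, she calls the next test and leaves it at once. Otherwise the input lies in a finite range that is known at the start of the round, and $\mathcal M$ halts throughout this range. The proof of Lemma 7 then gives one $N$ that works for the whole range. So some $y_j$ falls below $-k$ in round $k$. If Adam stays forever in a loop between rounds, $y$ is also unbounded below. Hence $\phi_g$ holds under $\models_h$.

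Suppose that $\mathcal M$ diverges on infinitely many inputs. If Eve never leaves her first loop, $y$ stays zero. If she leaves it with $n_0$ units, she can contribute at most $n_0$ to any input. Adam fixes $n\ge n_0$ on which $\mathcal M$ diverges. In each round he raises the input to $n$ and plays as in Lemma 8, and afterwards he restores $y_3=y_4=0$. His counters never fall below $-\max(\Lambda,n)$. Hence $\phi_g$ fails under $\models_h$.

For the announced semantics, omit Eve's first loop, so that $n_0=0$. If $\mathcal M$ halts on all inputs, $\phi_g$ holds as above. If it diverges on some $n$, the fixed budget $\max(\Lambda,n)$ suffices for Adam, and $\phi_g$ fails. ∎

## 5 Feasible Cases

For fixed $r$, the games solved by Algorithm 1 have polynomial size and fixed dimension. The bound of [10] then gives the following.

**Corollary 1.** *For a fixed number of resources, both problems in Theorem 1 are solvable in time polynomial in the size of the input and the largest absolute value occurring in it. In particular, this holds under the hidden semantics for all instances with one resource.*

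Although a hidden budget can be arbitrarily large, the strategies needed in the decidable case are simple.

**Proposition 1.** *Suppose that the opponents produce at most one resource and $M,s\models_h\langle\!\langle A^b\rangle\!\rangle\phi\,\mathcal U\,\psi$. Then there are a witnessing strategy with finite memory and a constant $C$ such that, for every $k$, the strategy reaches $\psi$ within $C(k+1)$ moves on every $k$-affordable computation.*

*Proof.* The coalition plays the trees of Lemma 3 for the minimal elements of $W$. At each leaf it passes to a minimal element below that leaf. It only needs to remember its current node in one of finitely many trees.

Fix cost vectors witnessing that a computation is $k$-affordable. At most $rk$ of them use a non-renewable resource. Each of the at most $rk$ trees containing such a move lowers the opponents' net spending on the renewable resource by at most $HL$. Every other completed tree that does not end in a goal raises this spending by at least 1. The spending never exceeds $k$. So at most $rk+rkHL+k$ trees are completed before the one that reaches a goal, and each has height at most $H$. ∎

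## 6 Comparison with RAL and Energy Games

RB±ATL corresponds to the proponent-restricted, resource-flat fragment of RAL [5, 9]. Without the proponent restriction, formulas specify the opponents' endowment. Our construction for $(p,q)=(3,1)$ shows that this is undecidable even when the opponent uses one resource: by Lemmas 7 and 8, Eve beats the particular budget $\Lambda$ iff $\mathcal M$ halts. This agrees with [12]. The hidden semantics is nevertheless decidable on the same class of models. The reason is visible in Lemma 3. Eve's winning set does not depend on what the opponents have spent so far, so Dickson's lemma applies to her own resources alone.

In a *one-counter energy game* [1], the arena is the configuration graph of a one-counter automaton, and one player must keep a vector of energy levels non-negative. The *unknown initial credit problem* asks whether some initial energy allows that player to win. It is left open in [1], and our construction settles it for three or more energy dimensions.

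**Corollary 2.** *The unknown initial credit problem for one-counter energy games is undecidable in dimension three.*

*Proof.* Take the game for $(p,q)=(1,3)$. Regard $x$ as the counter of the automaton and Adam as the energy player. Split updates into unit steps. Only Eve's edges decrease $x$. Before each unit decrement, let her also have an edge to a sink without updates, so that she is never stuck. By Lemmas 7 and 8, Adam wins with some initial credit iff $\mathcal M$ does not halt. ∎

The *infinite semantics* of [5] also disregards some computations, namely those on which the coalition itself runs out of resources. It is listed there as undecidable for the variant RB±ATL-nt, but we do not rely on that statement. With the truth definition as printed in [5], determinacy shows that $\langle\!\langle A^b\rangle\!\rangle\gamma$ fails exactly when the opponents can force a computation that is infinite, stays within $b$, and violates $\gamma$. This is an energy parity game with the opponents as the energy player, and is decidable [2]. Undecidability therefore needs a condition beyond the printed one. We make no claim about the original definitions in [9].

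Table 1 summarises our results when the coalition's resources are unrestricted.

| Resources produced by the opponents | 0 | 1 | 2 or more |
|---|---|---|---|
| Hidden budget | 2EXPTIME-complete | 2EXPTIME-complete | undecidable |
| Announced budget | 2EXPTIME-complete | undecidable | undecidable |

*Table 1: Model-checking against opponents with finite but unknown budgets.*

## 7 Conclusion

We have extended RB±ATL to opponents with finite but unknown budgets, and determined how many resources they can be allowed to produce before model-checking becomes undecidable. With hidden budgets and at most one such resource, the problem has the same complexity as for RB±ATL, and finite-memory strategies suffice for until formulas.

Our undecidability proofs use four counters in total, at least one on each side. They do not classify the smaller instances that fall outside Theorem 1. The main cases left open are hidden budgets with one resource for the coalition and two for the opponents, and announced budgets with three counters in total.
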